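\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{{\bf Z}}
\newcommand{\RR}{{\bf R}}
\newcommand{\QZ}{Q_{\ZZ}}
\newcommand{\HH}{{\cal H}}
\newcommand{\dn}{^{\downarrow}}

\begin{document}

\title{Limits of Lexicographic Fairness\\ for Integral Submodular Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $s_k$ be the sum of the $k$ largest among $n$ specified, bounded components of an integral submodular flow. Frank and Murota showed that the flows minimizing $(s_1,\dots,s_n)$ lexicographically are described by a face and a narrow box, and that one of them can be found in strongly polynomial time. We determine what happens when these sums, or some of them, are minimized in any other order. The description survives for all $n!$ complete orders, but tractability does not. Each order has a simple combinatorial parameter, its width $\kappa$. The number of oracle calls needed for that order is at least $2^{\kappa-O(\sqrt{\kappa}\log\kappa)}$, even for randomized algorithms on the intersection of two base-polyhedra, and at most $2^{\kappa}$ times a polynomial in the input size. The order of Frank and Murota has width $0$, while $(s_2,s_4,s_6,\dots)$ has width $\lfloor n/4\rfloor$. For the in-degrees of strongly connected orientations of a mixed graph, the latter order is NP-hard, and so is minimizing the Gini index. We also show that $1/2$ is the exact limit up to which every geometric discounting of the sorted components can be minimized with polynomially many oracle calls.
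\end{abstract}

\section{Introduction}\label{intro}

For a vector $x$ with $n$ components, let $x\dn_1\ge\dots\ge x\dn_n$ be these components in decreasing order, and let
\[
s_k(x):=x\dn_1+\dots+x\dn_k .
\]
We refer to $k\in[n]:=\{1,\dots,n\}$ as a {\bf rank}. If the components are burdens, then $s_k(x)$ is the load on the $k$ participants who are worst off, and a fair solution should keep all these sums small. When this cannot be done simultaneously, one has to set priorities. A {\bf schedule} is a sequence $\sigma=(\sigma_1,\dots,\sigma_\ell)$ of distinct ranks, and it is {\bf complete} if $\ell=n$. A member $x$ of a set of vectors is {\bf $\sigma$-minimal} if $(s_{\sigma_1}(x),\dots,s_{\sigma_\ell}(x))$ is lexicographically smallest over the set. The schedule $(1,2,\dots,n)$ gives the decreasingly minimal ({\bf dec-min}) members. The schedule $(2,4,6,\dots)$ minimizes the sum of the two largest components, then the sum of the next two, and so on. We call it the {\bf pair schedule}.

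On an M-convex set, that is, on the integral points of an integral base-polyhedron, priorities do not matter: a dec-min element minimizes every $s_k$ \cite{FMa}. This fails for network flows and submodular flows. Nevertheless, Frank and Murota \cite{FMc,FM} proved that the dec-min integral elements of these polyhedra are the integral points in the intersection of a face and a narrow box, and they found one in strongly polynomial time. Murota and Tamura \cite{MT} extended the description to integrally convex sets. J\"uttner and Szab\'o \cite{JS} treated another measure of fairness for submodular flows, the difference between the largest and the smallest component.

We ask how far the two results of \cite{FM} depend on the particular priorities $(1,2,\dots,n)$. A small example shows what can go wrong. The four vectors
\begin{equation}\label{example}
x=(6-u,\ 3+u,\ 3+v,\ -v),\qquad u,v\in\{0,1\},
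\end{equation}
satisfy $s_2(x)=9+\max\{v-u,0\}$ and $s_4(x)=12$. The pair schedule therefore has no preference between $u=v=0$ and $u=v=1$. Its only effect is to impose the side constraint $v\le u$. It turns out that the number of such constraints which a schedule can impose at the same time determines its complexity.

\subsection{Main results}\label{main-results}

As in \cite{FM}, submodular flows are called {\bf base-flows}. Throughout, $Q=Q(f,g;B)$ is a non-empty base-flow polyhedron with integral data on a digraph $D=(V,A)$, and $\QZ$ is the set of its integral elements. A set $F\subseteq A$ of $n\ge1$ edges is specified, and $-U\le f(e)\le g(e)\le U$ holds on $F$ for a positive integer $U$. For $x\in Q$, the quantities $x\dn_k$ and $s_k(x)$ refer to the restriction of $x$ to $F$. An {\bf oracle call} is one evaluation of the submodular function defining $B$. The definitions are recalled in Section~\ref{notions}.

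For $K\subseteq[n]$, a {\bf $K$-triple} is a set $\{k-1,k,k+1\}\subseteq[n-1]$ whose only element in $K$ is its {\bf centre} $k$. Let $\kappa(K)$ be the maximum number of disjoint $K$-triples. The {\bf width} of a schedule is
\[
\kappa(\sigma):=\max_{1\le i\le\ell}\ \kappa(\{\sigma_1,\dots,\sigma_i\}).
\]
The schedules $(1,2,\dots,n)$ and $(n,n-1,\dots,1)$ have width $0$, and $(2,1,4,3,\dots)$ has width at most $1$. The pair schedule has width $\lfloor n/4\rfloor$. Our main result is an unconditional lower bound which applies to each schedule separately.

\begin{theorem}\label{LOWER}
Let $\sigma$ be a schedule of width $\kappa\ge1$ on $n$ ranks, and let $q:=\max\{3,\lceil\sqrt\kappa\,\rceil\}$. Consider a randomized algorithm which, for any two intersecting integral base-polyhedra $B_1,B_2\subseteq[0,3n]^n$, finds a $\sigma$-minimal element of $B_1\cap B_2\cap\ZZ^n$ with probability at least $1/2$. In the worst case, the algorithm evaluates the submodular function of $B_2$ at least
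\[
2^{\kappa-1}(q+1)^{-2q}-1
\]
times. For large $\kappa$, this number is $2^{\kappa-O(\sqrt\kappa\log\kappa)}$.
\end{theorem}

The proof is prepared in Section~\ref{tools} and given in Section~\ref{lower}. The next theorem shows that the width is the right parameter and that $2$ is the right base.

\begin{theorem}\label{UPPER}
For a schedule $\sigma$ of width $\kappa$, a $\sigma$-minimal element of $\QZ$ can be found deterministically with $2^{\kappa}\cdot{\rm poly}(|V|,|A|,\log U)$ oracle calls. For every fixed $\kappa$, it can be found in polynomial time.
\end{theorem}

The first statement bounds the number of calls only, not the remaining computation. Since the intersection of two base-polyhedra is a base-flow polyhedron, the two theorems give a dichotomy.

\begin{corollary}\label{dichotomy}
For each $n$, let $\sigma^n$ be a schedule on $n$ ranks. Then ${\rm poly}(|V|,|A|,\log U)$ oracle calls suffice for finding a $\sigma^{|F|}$-minimal integral base-flow if and only if $\kappa(\sigma^n)=O(\log n)$.
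\end{corollary}

For the pair schedule and the polyhedra of Theorem~\ref{LOWER}, the number of calls needed is $2^{(1/4+o(1))n}$. The obstacle is not a lack of structure in the set of optima, since the main theorem of \cite{FM} extends to all $n!$ complete schedules.

\begin{theorem}\label{STRUCT}
For every complete schedule $\sigma$, there are a face $B'$ of $B$ and integer-valued bounds $f\le f^*\le g^*\le g$ (possibly infinite outside $F$) such that the $\sigma$-minimal elements of $\QZ$ are exactly the integral elements of $Q(f^*,g^*;B')$, and $g^*-f^*\le1$ on $F$.
\end{theorem}

Completeness is needed here, as the three optima in \eqref{example} show.

The lower bound has a counterpart without oracles in the main application of \cite{FM}. For an undirected graph, the in-degree vectors of the strongly connected orientations form an M-convex set, so every schedule is tractable \cite{FMa,FMb}. For a mixed graph, the dec-min problem is tractable by \cite{FM}. When the component sum is fixed and positive, the {\bf Gini index} of $x$ is a fixed positive multiple of $\sum_{i<j}|x_i-x_j|$.

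\begin{theorem}\label{ORIENT}
Let $\varepsilon>0$, and let $\sigma^n$ be a schedule on $n$ ranks, computable in time polynomial in $n$, with $\kappa(\sigma^n)\ge n^{\varepsilon}$ for all large $n$. Given a mixed graph on $n$ nodes (parallel arcs allowed), it is NP-hard to find a strongly connected orientation whose in-degree vector is $\sigma^n$-minimal. It is also NP-hard to find one whose in-degree vector has minimum Gini index.
\end{theorem}

Instead of reordering the priorities, one may soften them. For $0<\theta<1$, let
\[
W_\theta(x):=\sum_{i=1}^n\theta^{\,i}x\dn_i .
\]
Such rank-discounted sums are used in welfare economics \cite{ZA}.

\begin{theorem}\label{DISCOUNT}
{\rm (A)} If $0<\theta\le1/2$, then the minimizers of $W_\theta$ over $\QZ$ are exactly the dec-min elements.

\noindent
{\rm (B)} For every $\varepsilon>0$, there is a $\theta\in(1/2,1/2+\varepsilon)$ for which minimizing $W_\theta$ over $\QZ$ with success probability $1/2$ needs $2^{\Omega(n)}$ oracle calls in the worst case, even if $F=A$ and $|V|,U=O(n)$. The constant in the exponent depends on $\theta$.
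\end{theorem}

\begin{remark}\rm
The closest earlier results known to us concern ordered weighted averages in the assignment problem, where the sorted numbers are the utilities of the chosen edges. Lesca, Minoux and Perny \cite{LMP} proved that problem NP-hard, and polynomial for a bounded number of distinct weights; see also \cite{HOR}. Their parameter corresponds to the length of a schedule, which does not separate easy schedules from hard ones: the dec-min schedule has the largest possible length.

Several of our tools are borrowed. That equalities between edge values make integral flows hard goes back to Sahni \cite{Sahni}. Hiding a base in a paving matroid is the method of Lov\'asz \cite{Lovasz} and of Jensen and Korte \cite{JK}. The grid in Section~\ref{construction} is adapted from the bound of Doron-Arad, Kulik and Shachnai \cite{DKS} for the intersection of three matroids. The algorithm uses the formula of Ogryczak and Tamir \cite{OT} for $s_k$ and the centerpoint method of Basu and Oertel \cite{BO}.
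$\bullet$
\end{remark}

\subsection{Basic notions and notation}\label{notions}

We write $\xi^+:=\max\{\xi,0\}$ and $\widetilde x(Z):=\sum_{i\in Z}x_i$, and $\chi_i$ is the $i$th unit vector. Let $b:2^S\to\ZZ\cup\{+\infty\}$ be submodular, with $b(\emptyset)=0$ and $b(S)$ finite. It defines the integral {\bf base-polyhedron}
\[
B(b):=\{x\in\RR^S:\ \widetilde x(S)=b(S),\ \ \widetilde x(Z)\le b(Z)\ \hbox{ for } Z\subseteq S\}.
\]
In statements about algorithms, $b$ is assumed to be finite-valued. The points of an integral box with a prescribed integral component sum form an integral base-polyhedron, if there are any. The class is closed under integral translations, the reflection $x\mapsto-x$, and direct sums. The function of a direct sum is the sum of the functions of its parts. For these facts, see \cite{Frank}.

Let $D=(V,A)$ be a digraph with integer-valued bounds $f\le g$ on $A$, where $f$ may be $-\infty$ and $g$ may be $+\infty$. Let $B=B(b)\subseteq\RR^V$ with $b(V)=0$. If $\psi_x(v)$ denotes the in-flow minus the out-flow of $x$ at $v$, then
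\[
Q(f,g;B):=\{x\in\RR^A:\ f\le x\le g,\ \psi_x\in B\}.
\]
A non-empty intersection $B_1\cap B_2\subseteq\RR^n$ has this form: take $n$ disjoint edges, and put $-B_1$ on their tails and $B_2$ on their heads.

By the theorem of Edmonds and Giles \cite{EG}, $Q(f,g;B)$ is an integral polyhedron. A minimum cost base-flow, integral if the bounds are integral, can be computed together with an optimal dual solution in strongly polynomial time, using submodular function minimization as a subroutine \cite{FRZ}.

\begin{claim}\label{round}
Let $\varphi:\RR\to\RR$ be affine between consecutive integers, and let $w\in Q$. There is a $z\in\QZ$ with $\lfloor w\rfloor\le z\le\lceil w\rceil$ and $\sum_{e\in F}\varphi(z(e))\le\sum_{e\in F}\varphi(w(e))$.
\end{claim}

\begin{proof}
The polytope $Q(\lfloor w\rfloor,\lceil w\rceil;B)$ is integral and contains $w$, and the sum in question is an affine function on it.
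\end{proof}

\section{Staircases and hidden bases}\label{tools}

All our hard instances are small perturbations of one kind of vector. Let $R\subseteq[n-1]$ contain no two consecutive ranks. A vector $h\in\ZZ^n$ is an {\bf $R$-staircase} if $h_i=h_{i+1}$ for $i\in R$, and $h_i=h_{i+1}+3$ for $i\in[n-1]-R$.

\begin{lemma}\label{stair}
Let $h$ be an $R$-staircase, $y\in[-2,1]^n$ and $x=h+y$. Then $x\dn$ arises from $x$ by exchanging $x_k$ and $x_{k+1}$ for those $k\in R$ with $y_k<y_{k+1}$. Hence
\[
s_k(x)=\widetilde h([k])+\widetilde y([k])+
\begin{cases}
(y_{k+1}-y_k)^+ & \hbox{if } k\in R,\\
0 & \hbox{if } k\notin R.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $i<j$. Unless $i\in R$ and $j=i+1$, we have $h_i-h_j\ge3\ge y_j-y_i$, that is, $x_i\ge x_j$. The exceptional pairs are disjoint, and $h$ is constant on each of them.
\end{proof}

Let $\HH$ be a family of at least two $r$-element subsets of a set $E$, so that $0<r<|E|$. We call $\HH$ {\bf sparse} if no member arises from another by exchanging one element. For $H\in\HH$ and $X\subseteq E$, let
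\[
\rho_H(X):=
\begin{cases}
r-1 & \hbox{if } X\in\HH-\{H\},\\
\min\{|X|,r\} & \hbox{otherwise}.
\end{cases}
\]
The next lemma is the argument of \cite{JK,Lovasz} in the form we need.

\begin{lemma}\label{hidden}
Let $\HH$ be sparse. Then $\rho_H$ is the rank function of a matroid of rank $r$ whose only base in $\HH$ is $H$. If, for every $H\in\HH$, a randomized algorithm evaluates $\rho_H$ at most $\mu$ times and outputs $H$ with probability at least $1/2$, then $\mu\ge|\HH|/2-1$.
\end{lemma}

\begin{proof}
We have $\rho_H(\emptyset)=0$, and adding an element increases $\rho_H$ by $0$ or $1$. It remains to check that
\[
\rho_H(X+i)+\rho_H(X+j)\ge\rho_H(X)+\rho_H(X+i+j)
\]
for distinct $i,j\notin X$. This inequality holds for the function $\min\{|X|,r\}$. Passing to $\rho_H$ lowers the left-hand side only if $|X|=r-1$. In that case there is a slack of $1$, and at most one of $X+i$ and $X+j$ belongs to $\HH$.

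Now fix the random choices of the algorithm. Answer its first $\mu$ questions by $r-1$ for $X\in\HH$, and by $\min\{|X|,r\}$ otherwise. If $H$ is not among the sets asked, then this is the true run on $\rho_H$, so the output is the same for all such $H$. Thus the algorithm is correct for at most $\mu+1$ members of $\HH$. Averaging over the random choices gives $\mu+1\ge|\HH|/2$.
\end{proof}

\section{Lower bound for an arbitrary schedule}\label{lower}

Let $\sigma$, $\kappa$ and $q$ be as in Theorem~\ref{LOWER}. Fix an initial segment $K=\{\sigma_1,\dots,\sigma_i\}$ of $\sigma$ with $\kappa(K)=\kappa$. We use the schedule only through the following consequence of the definition.

\begin{claim}\label{prefix}
If some member of a set of vectors minimizes all the sums $s_k$ $(k\in K)$ simultaneously, then every $\sigma$-minimal member does so. \qed
\end{claim}

\subsection{The two base-polyhedra}\label{construction}

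Let $k_1<\dots<k_\kappa$ be the centres of disjoint $K$-triples. Then $k_1\ge2$, $k_\kappa\le n-2$ and $k_{j+1}\ge k_j+3$. Partition $[n]$ into
\[
R:=\{k_1,\dots,k_\kappa\},\qquad R':=\{k_1+1,\dots,k_\kappa+1\},\qquad N:=[n]-(R\cup R').
\]
The ranks $k_j-1$ and $k_j+2$ belong to $N$. Note that $k_j+2$ may coincide with $k_{j+1}-1$. Consider the bounds
\begin{equation}\label{box}
0\le y_i\le1\quad(i\in R\cup R'),\qquad -2\le y_i\le0\quad(i\in N).
\end{equation}
Cutting the sequence $1,\dots,n$ after each member of $K$ divides it into intervals, which we call {\bf blocks}. The first base-polyhedron is
\[
C:=\{y\in\RR^n:\ y\hbox{ satisfies \eqref{box}},\ \ \widetilde y(I)=0\hbox{ for every block }I\}.
\]
For $X\subseteq[\kappa]$, let
\[
y^X:=\sum_{j\in X}\bigl(-\chi_{k_j-1}+\chi_{k_j}+\chi_{k_j+1}-\chi_{k_j+2}\bigr).
\]
As $k_j\pm1\notin K$, the ranks $k_j-1$ and $k_j$ lie in a common block, and so do $k_j+1$ and $k_j+2$. Therefore $y^X\in C$.

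To define the second base-polyhedron, place each $j\in[\kappa]$ in row $\lceil j/q\rceil$ and column $j\bmod q$ of a $q\times q$ grid. For $i\in N$, let $\nu(i)$ be the number of members of $R$ smaller than $i$. Partition $R'\cup N$ into the (possibly empty) {\bf classes}
\[
R'_a:=\{k_j+1:\ \lceil j/q\rceil=a\},\qquad
N_a:=\{i\in N:\ \nu(i)\equiv a \ ({\rm mod}\ q)\}\qquad(a\in[q]).
\]
The {\bf signature} of $X\subseteq[\kappa]$ is the list of the sums of $y^X$ over the $2q$ classes. Since $\nu(k_j-1)=j-1$ and $\nu(k_j+2)=j$, an element $j\in X$ contributes $1$ to the class $R'_{\lceil j/q\rceil}$ and $-1$ to each of $N_{j-1}$ and $N_j$, where the last two subscripts are taken modulo $q$. Fix a most frequent signature, and let $\HH$ consist of all subsets of $[\kappa]$ that have it.

\begin{claim}\label{sparse}
We have $|\HH|\ge2^\kappa(q+1)^{-2q}$. The members of $\HH$ have a common size $r$, and none of them arises from another by exchanging one element.
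\end{claim}

\begin{proof}
The signature of $X$ is determined by the numbers of its elements in the $q$ rows and the $q$ columns. Each of these lies between $0$ and $q$, so there are at most $(q+1)^{2q}$ signatures. The sums over the classes $R'_a$ add up to $|X|$.

Suppose that $X$ and $X-i+j$ have the same signature, where $i\in X$ and $j\notin X$. The classes $R'_a$ show that $i$ and $j$ lie in the same row, whence $i\not\equiv j$ modulo $q$. The classes $N_a$ show that $\{i-1,i\}$ and $\{j-1,j\}$ coincide modulo $q$. Hence $i\equiv j-1$ and $j\equiv i-1$, which is impossible for $q\ge3$.
\end{proof}

If $|\HH|=1$, then the bound in Theorem~\ref{LOWER} is negative. So we assume that $|\HH|\ge2$, and then $\HH$ is sparse. For $H\in\HH$, let $C_H$ be the set of vectors $y\in\RR^n$ such that
\begin{itemize}
\item $(y_{k_1},\dots,y_{k_\kappa})\in B(\rho_H)$, and
\item on $R'\cup N$, the vector $y$ satisfies \eqref{box} and its class sums are those of the fixed signature.
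\end{itemize}
This is the direct sum of a matroid base-polyhedron on $R$ and an integral base-polyhedron on $R'\cup N$. The second summand does not depend on $H$. By construction, $y^H\in C\cap C_H$.

Let $h$ be the $R$-staircase with $h_n=2$, and let
\[
B_1:=h+C,\qquad B_2:=h+C_H.
\]
Both are integral base-polyhedra in $[0,3n]^n$.

\subsection{Proof of the main result}

\begin{lemma}\label{reveal}
If $x=h+y$ is a $\sigma$-minimal element of $B_1\cap B_2\cap\ZZ^n$, then $\{j:\ y_{k_j}=1\}=H$.
\end{lemma}

\begin{proof}
For $k\in K$, the set $[k]$ is a union of blocks, so every member of $C$ has sum zero on it. By Lemma~\ref{stair}, every element $h+y'$ of $B_1$ satisfies $s_k(h+y')\ge\widetilde h([k])$ for all $k\in K$. As $R\subseteq K$, all of these inequalities are tight if and only if
\begin{equation}\label{order}
y'_{k_j+1}\le y'_{k_j}\qquad\hbox{for every }j\in[\kappa].
\end{equation}
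The vector $y^H\in C\cap C_H$ satisfies \eqref{order}. By Claim~\ref{prefix}, so does $y$.

Since $y\in C_H$, we have $\widetilde y(R)=r=\widetilde y(R')$. Thus $y$ satisfies \eqref{order} with equality throughout. Let $X:=\{j:\ y_{k_j}=1\}$. Then $y$ and $y^X$ agree on $R\cup R'$.

Put $k_0:=0$ and $k_{\kappa+1}:=n$. For $0\le j\le\kappa$, the interval $\{k_j+1,\dots,k_{j+1}\}$ is a union of blocks, so both $y$ and $y^X$ have sum zero on it. Hence they have the same sum on its intersection with $N$, which is $\{i\in N:\ \nu(i)=j\}$. It follows that $y$ and $y^X$ have the same sum on every class, and therefore $X\in\HH$. But $X$ is a base of the matroid of $\rho_H$, so $X=H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{LOWER}]
The polyhedron $B_1$ does not depend on $H$. The value of the submodular function of $B_2$ on a set $Z$ is $\rho_H(\{j:\ k_j\in Z\})$ plus a term which does not depend on $H$. By Lemma~\ref{reveal}, an algorithm as in the theorem with at most $\mu$ evaluations determines $H$ from at most $\mu$ values of $\rho_H$, with probability at least $1/2$. Lemma~\ref{hidden} and Claim~\ref{sparse} give $\mu\ge2^{\kappa-1}(q+1)^{-2q}-1$.
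\end{proof}

\subsection{Graph orientations}

A {\bf two-coloured formula} is a conjunction of non-empty red and blue clauses on variables $X_1,\dots,X_m$ with the following properties. There are $m$ blue clauses, and each of the $2m$ literals lies in exactly one of them. There are between $1$ and $m$ red clauses, and each literal lies in at most one of them.

Satisfiability of such formulas is NP-complete, by the device of Tovey \cite{Tovey}. Take any formula in conjunctive normal form and colour its clauses red. Replace the occurrences of each variable by new variables $Y_1,\dots,Y_p$, and force these to be equal by the blue clauses $\neg Y_i\vee Y_{i+1}$, with subscripts modulo $p$.

\begin{proof}[Proof of Theorem~\ref{ORIENT}]
Given a two-coloured formula, choose $n$, polynomially bounded in $m$, such that $\kappa(\sigma^n)\ge2m$. Find an initial segment $K$ of $\sigma^n$ with $2m$ disjoint $K$-triples, by scanning each initial segment greedily. Note that $n\ge6m+1$. Let $k_1<\dots<k_m$ be the centres of every second one of these triples. The sets $\{k_j-1,\dots,k_j+2\}$ are then disjoint subsets of $[n]$. Let $h$ be the $\{k_1,\dots,k_m\}$-staircase with $h_n=n$.

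The mixed graph has node-set $[n]$ and one undirected edge for each literal. The edge of $X_j$ has the {\bf red end} $k_j-1$ and the {\bf blue end} $k_j$. The edge of $\neg X_j$ has the red end $k_j+1$ and the blue end $k_j+2$. Among the other $n-4m\ge2m+1$ nodes, select a {\bf root} and, for each clause, a {\bf hub}, all distinct.

The nodes are partitioned into {\bf clusters}. The cluster of a blue clause consists of its hub and the blue ends of its literals. The cluster of a red clause consists of its hub and the red ends of its literals. The remaining nodes form the root cluster, whose hub is the root. Join each hub to every other node of its cluster by two opposite arcs. Add an arc from the root to each blue hub, and an arc from each red hub to the root. Every node is now entered by at least one and at most $n-1$ arcs. Add parallel copies of arcs until each node $i$ is entered by exactly $h_i$ arcs.

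In an orientation, call a literal {\bf chosen} if its edge points to its red end.

\begin{claim}\label{strong}
An orientation is strongly connected if and only if every clause contains a chosen literal.
\end{claim}

\begin{proof}
None of the given arcs leaves a blue cluster or enters a red cluster, so the condition is necessary. Suppose that it holds. Every cluster is strongly connected in itself. The root reaches each blue cluster by an arc, and each red cluster is reached from a blue one along a chosen literal. Each red cluster reaches the root by an arc, and each blue cluster reaches a red cluster or the root cluster along a chosen literal.
\end{proof}

In particular, choosing all literals gives a strongly connected orientation. Let $\alpha_j,\beta_j\in\{0,1\}$ indicate whether $X_j$ and $\neg X_j$ are chosen. By Claim~\ref{strong}, the formula is satisfiable if and only if some strongly connected orientation has $\alpha_j\beta_j=0$ for all $j$.

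The in-degree vector is $x=h+y$, where
\[
(y_{k_j-1},\,y_{k_j},\,y_{k_j+1},\,y_{k_j+2})=(\alpha_j,\,1-\alpha_j,\,\beta_j,\,1-\beta_j)
\]
and $y$ is zero elsewhere. Since $(\alpha_j+\beta_j-1)^+=\alpha_j\beta_j$, Lemma~\ref{stair} gives numbers $c_k$, independent of the orientation, with
\begin{equation}\label{sums}
s_k(x)-c_k=
\begin{cases}
\alpha_j & \hbox{if } k=k_j-1,\\
\alpha_j\beta_j & \hbox{if } k=k_j,\\
\beta_j & \hbox{if } k=k_j+1,\\
0 & \hbox{for all other }k.
\end{cases}
\end{equation}
The set $K$ contains every $k_j$ and no $k_j\pm1$. By Claim~\ref{prefix}, a $\sigma^n$-minimal strongly connected orientation has $\alpha_j\beta_j=0$ for all $j$ if and only if the formula is satisfiable. This proves the first statement.

For the second, carry out the construction with $n=8m$ and the pair schedule. We have
\[
\sum_{i<j}|x_i-x_j|=\sum_{i=1}^n(n+1-2i)\,x\dn_i=2\sum_{k=1}^ns_k(x)-(n+1)s_n(x),
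\]
and $s_n(x)$ is constant. By \eqref{sums}, minimizing the Gini index means minimizing $\sum_j(\alpha_j+\beta_j+\alpha_j\beta_j)$. The $m$ blue clauses are disjoint, so $\sum_j(\alpha_j+\beta_j)\ge m$ in every strongly connected orientation. If the minimum is $m$, then all products $\alpha_j\beta_j$ vanish and the formula is satisfiable. Conversely, choosing the true literals of a satisfying assignment gives the value $m$.
\end{proof}

\section{Description of $\sigma$-minimal base-flows}\label{description}

Let $\sigma=(\sigma_1,\dots,\sigma_\ell)$ be a schedule, and now let $K$ denote the set of all its ranks. Put
\[
\lambda_{\sigma_j}:=(2nU+1)^{\ell-j},\qquad \Phi(x):=\sum_{k\in K}\lambda_ks_k(x).
\]
On $\QZ$, each $s_k$ is an integer between $-nU$ and $nU$. Hence the $\sigma$-minimal elements are exactly the minimizers of $\Phi$ over $\QZ$.

A number $\xi$ is a {\bf $k$-threshold} of $x$ if $x\dn_{k+1}\le\xi\le x\dn_k$, where $x\dn_{n+1}:=-\infty$. As in \cite{OT}, we use the identity
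\[
k\xi+\sum_{e\in F}(x(e)-\xi)^+-s_k(x)=\sum_{i\le k}(\xi-x\dn_i)^++\sum_{i>k}(x\dn_i-\xi)^+ .
\]
For $t\in\RR^K$, define
\[
\Phi(x,t):=\sum_{k\in K}\lambda_k\Bigl[kt_k+\sum_{e\in F}(x(e)-t_k)^+\Bigr],\qquad
G(t):=\min_{x\in Q}\Phi(x,t).
\]
The identity shows that
\begin{equation}\label{thresh}
\Phi(x,t)\ge\Phi(x),\ \hbox{ with equality if each $t_k$ is a $k$-threshold of $x$}.
\end{equation}

\begin{lemma}\label{mincost}
{\rm (A)} For rational $t$, one minimum cost base-flow computation on a digraph with $|A|+O(n^2)$ edges yields $G(t)$, a minimizer $x_t$ of $\Phi(\cdot,t)$ over $Q$, and a vector $a$ with $G(t')\ge G(t)+a(t'-t)$ for all $t'\in\RR^K$. If $t$ is integral, then so is $x_t$.

\noindent
{\rm (B)} For integral $t$, the set of minimizers is $Q(f',g';B')$ for a face $B'$ of $B$ and integer-valued, possibly infinite, bounds $f\le f'\le g'\le g$.
\end{lemma}

\begin{proof}
Replace each $e\in F$ by a directed path of $|K|+1$ segments. The first segment is a single edge with the bounds of $e$. The segment belonging to $k\in K$ consists of two parallel edges: one with range $(-\infty,t_k]$, and one with range $[0,+\infty)$ and cost $\lambda_k$. All other costs are zero. The new nodes are required to have net in-flow zero, that is, $B$ is replaced by its direct sum with a zero vector. Let $\widehat Q$ be the resulting base-flow polyhedron.

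In an element of $\widehat Q$, all segments of the path of $e$ carry the same total amount $x(e)$. This defines a map of $\widehat Q$ onto $Q$. The cheapest preimage of $x$ has cost $\Phi(x,t)-\sum_k\lambda_kkt_k$. So a cheapest element of $\widehat Q$ gives $G(t)$ and $x_t$, and it can be chosen integral when $t$ is.

In this linear program, $t$ occurs only on the right-hand side. An optimal dual solution for $t$ is therefore dual feasible for every $t'$. Let $\eta_{k,e}\ge0$ be its multiplier for the upper bound $t_k$ on the path of $e$. Weak duality gives (A) with $a_k:=k\lambda_k-\sum_{e\in F}\eta_{k,e}$.

The cheapest elements form a face of $\widehat Q$, obtained by turning some defining inequalities into equations. This replaces $B$ by a face $B'$, and it replaces the ranges of some edges by one of their endpoints. A vector $x$ is in the image of this face if and only if $\psi_x\in B'$ and each $x(e)$ lies in a certain interval. For $e\notin F$, this interval is the new range of $e$. For $e\in F$, it is obtained by adding the new ranges within each segment and intersecting the results. All finite endpoints are integers, and (B) follows.
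\end{proof}

\begin{proof}[Proof of Theorem~\ref{STRUCT}]
Since $\sigma$ is complete, all $\sigma$-minimal elements $z$ have the same sorted vector $t:=z\dn$. By \eqref{thresh}, for every such $z$ and every $x\in\QZ$,
\[
\Phi(x,t)\ge\Phi(x)\ge\Phi(z)=\Phi(z,t).
\]
As $G(t)$ is attained in $\QZ$, the $\sigma$-minimal elements are exactly the integral minimizers of $\Phi(\cdot,t)$ over $Q$. These are the integral elements of the polyhedron $Q':=Q(f',g';B')$ of Lemma~\ref{mincost}(B).

Suppose that two of them, $x$ and $x'$, differ by at least $2$ on an edge $e_0\in F$. Let $w:=(x+x')/2$, and let $\varphi$ be the piecewise linear interpolation of $\xi^2$ at the integers. By convexity, $\varphi(w(e))\le(x(e)^2+x'(e)^2)/2$ for every $e$. The inequality is strict for $e_0$, since the left-hand side is at most $w(e_0)^2+1/4$ and the right-hand side is at least $w(e_0)^2+1$. Claim~\ref{round}, applied to $Q'$, now gives a $\sigma$-minimal element whose square sum on $F$ is smaller than that of $t$. This is impossible, because its sorted vector is $t$.

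For $e\in F$, let $f^*(e)$ and $g^*(e)$ be the smallest and the largest value of a $\sigma$-minimal element on $e$. Outside $F$, let $f^*:=f'$ and $g^*:=g'$. These bounds have the required properties.
\end{proof}

\section{Algorithm for schedules of small width}\label{algorithm}

By Lemma~\ref{mincost}, the whole difficulty lies in finding the thresholds of an optimal element. The next lemma shows that the sums already minimized leave only few degrees of freedom for them.

\begin{lemma}\label{param}
Let $K\subseteq[n]$, and let integers $c_k$ $(k\in K)$ be given. One can construct in polynomial time an affine map $\tau:\RR^d\to\RR^K$ with integral coefficients and $d\le\kappa(K)+1$ that has the following property. If $x\in\QZ$ and $s_k(x)=c_k$ for all $k\in K$, then there is an integral $y\in[-U,U]^d$ such that $\tau_k(y)$ is a $k$-threshold of $x$ for all $k\in K$.
\end{lemma}

\begin{proof}
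Put $c_0:=0$. For each $k\in K$, use the first of the following rules that applies.
\begin{itemize}
\item If $k-1\in K\cup\{0\}$, let $\tau_k:=c_k-c_{k-1}$. This equals $x\dn_k$.
\item If $k+1\in K$, let $\tau_k:=c_{k+1}-c_k$. This equals $x\dn_{k+1}$.
\item If $k=n$, let $\tau_k:=-U$.
\item If $k=n-1$, let $\tau_k$ be a new variable, whose intended value is $x\dn_k$.
\end{itemize}
The remaining members of $K$ are the centres of the $K$-triples. As long as one of them is untreated, take the smallest, say $k$. Introduce a new variable $y_k$ with intended value $x\dn_{k+1}$, and let $\tau_k:=y_k$. If $k+2$ is also a centre, treat it at the same time by setting
\[
\tau_{k+2}:=c_{k+2}-c_k-y_k .
\]
At the intended value of $y_k$, this equals $x\dn_{k+2}$.

Thus the intended values give thresholds for all $k\in K$. The centres at which variables were introduced differ by at least $3$. Their triples are disjoint, so there are at most $\kappa(K)$ of them.
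\end{proof}

We search for $y$ by the centerpoint method \cite{BO}, and include the short argument. It rests on Doignon's theorem \cite{Doignon}: finitely many convex sets in $\RR^d$ have a common integral point if every subfamily of at most $2^d$ of them has one.

\begin{lemma}\label{center}
A convex function $\Gamma:\RR^d\to\RR$ can be minimized over $\ZZ^d\cap[-U,U]^d$ by computing its value and a subgradient at no more than $1+2^dd\ln(2U+1)$ points of this set.
\end{lemma}

\begin{proof}
We maintain a set $Y$ of candidates, initially all $(2U+1)^d$ points. Consider the convex hulls of the sets $Y'\subseteq Y$ with $|Y-Y'|<2^{-d}|Y|$. Any $2^d$ of them share a point of $Y$, so all of them share an integral point $y$. Compute $\Gamma(y)$ and a subgradient $a$ at $y$, and replace $Y$ by
\[
Y^*:=\{y'\in Y:\ a(y'-y)<0\}.
\]
No discarded point is better than $y$. Since $y$ is not in the convex hull of $Y^*$, we have $|Y^*|\le(1-2^{-d})|Y|$. Hence $Y$ becomes empty within the stated number of steps, and the best point examined is optimal.
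\end{proof}

\begin{proof}[Proof of Theorem~\ref{UPPER}]
In stage $i=1,\dots,\ell$, we find a $(\sigma_1,\dots,\sigma_i)$-minimal element. Let $\Phi$ and $G$ be the functions of Section~\ref{description} for this shorter schedule. Every minimizer of $\Phi$ over $\QZ$ is also $(\sigma_1,\dots,\sigma_{i-1})$-minimal, so its sums $c_k=s_k$ for $k\in\{\sigma_1,\dots,\sigma_{i-1}\}$ are known from the previous stage. Apply Lemma~\ref{param} to these sums, and extend $\tau$ by letting $\tau_{\sigma_i}$ be one more variable. Then $d\le\kappa+2$.

Let $\Gamma(y):=G(\tau(y))$. This function is convex, since $\Phi(x,t)$ is convex in the pair $(x,t)$. Its value and a subgradient are provided by Lemma~\ref{mincost}(A). For integral $y$, the element $x_{\tau(y)}$ is integral, and \eqref{thresh} gives
\begin{equation}\label{sandwich}
\Gamma(y)\ \ge\ \Phi(x_{\tau(y)})\ \ge\ \min\{\Phi(x):\ x\in\QZ\}.
\end{equation}
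Let $z$ attain the minimum on the right. There is an integral $y\in[-U,U]^d$ for which $\tau(y)$ consists of thresholds of $z$, and then $\Gamma(y)\le\Phi(z,\tau(y))=\Phi(z)$. Consequently, \eqref{sandwich} holds with equality for every minimizer $y$ of $\Gamma$ over $\ZZ^d\cap[-U,U]^d$, and $x_{\tau(y)}$ solves the stage.

By Lemma~\ref{center}, all stages together need at most
\[
n\bigl(1+2^{\kappa+2}(\kappa+2)\ln(2U+1)\bigr)
\]
minimum cost base-flow computations. Each makes ${\rm poly}(|V|,|A|)$ oracle calls. This proves the first statement.

For fixed $\kappa$, replace Lemma~\ref{center} by Lenstra's algorithm in its oracle form \cite[Section~6.7]{GLS}. In fixed dimension, it finds an integral point of a rational polytope, or reports that there is none, in polynomial time. It needs a polynomial separation routine and a polynomial bound on the size of the defining inequalities. For an integer $\gamma$, the polytope $\{y\in[-U,U]^d:\ \Gamma(y)\le\gamma\}$ has a separation routine by Lemma~\ref{mincost}(A). It has the required size bound because it is the projection of a polyhedron in $y$ and the variables of $\widehat Q$ whose inequalities have polynomial size. The minimum in \eqref{sandwich} is an integer of polynomial size, so binary search on $\gamma$ solves each stage in polynomial time.
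\end{proof}

\section{Discounted sums}\label{discounted}

In this section we prove Theorem~\ref{DISCOUNT}. The ratio $2$ in part (A) has a precedent for linear weights: B\'erczi, Kir\'aly, Yamaguchi and Yokoi \cite{BKYY} identified it as the threshold beyond which lexicographically maximal matchings and common independent sets have maximum weight.

\begin{proof}[Proof of Theorem~\ref{DISCOUNT}(A)]
Let $\varphi$ be the piecewise linear interpolation of $(n+1)^\xi$ at the integers, and let $\Psi(x):=\sum_{e\in F}\varphi(x(e))$. The function $\Psi$ is convex, and it orders integral vectors in the same way as the dec-min criterion does.

Suppose that $x\in\QZ$ is not dec-min. Moving slightly from $x$ towards a dec-min element gives a $w\in Q$ with $\|w-x\|_\infty<1$ and $\Psi(w)<\Psi(x)$. By Claim~\ref{round}, there is a $z\in\QZ$ with $\|z-x\|_\infty\le1$ and $\Psi(z)<\Psi(x)$. The sorted vectors $z\dn$ and $x\dn$ differ by at most $1$ in every position, and $z\dn_i=x\dn_i-1$ at the first position $i$ where they differ. As $\theta\le1/2$,
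\[
W_\theta(z)-W_\theta(x)\le-\theta^{\,i}+\sum_{j=i+1}^n\theta^{\,j}<0 .
\]
So every minimizer of $W_\theta$ is dec-min. A minimizer exists, and $W_\theta$ is constant on the dec-min elements, so the converse holds as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{DISCOUNT}(B)]
We may assume that $\varepsilon<1/2$. For an integer $c\ge2$, let $S(\theta):=\theta+\dots+\theta^c$. The product $S(\theta)(1-\theta^c)$ is smaller than $1$ at $\theta=1/2$. At $\theta_1:=1/2+\varepsilon$, it tends to $\theta_1/(1-\theta_1)>1$ as $c\to\infty$. Fix $c$ so large that the product exceeds $1$ at $\theta_1$ and that $\theta_1+\theta_1^c<1$. Then the product equals $1$ at some $\theta\in(1/2,\theta_1)$, and $S:=S(\theta)$ satisfies
\begin{equation}\label{root}
S-1=\theta^cS,\qquad 1<S<1/\theta .
\end{equation}

First let $n=(2c+1)m$ with $m$ even. Divide the ranks into $m$ consecutive groups, and number the positions within a group by $0,\dots,2c$. Let $R$ consist of position $c-1$ of every group, and let $h$ be the $R$-staircase with $h_n=2$. For $u,v\in\{0,1\}^m$, define $y(u,v)$ on the $j$th group as
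\[
(-u_j,\ \underbrace{u_j,\dots,u_j}_{c-1},\ v_j,\ \underbrace{-v_j,\dots,-v_j}_{c}).
\]
By Lemma~\ref{stair},
\[
W_\theta(h+y(u,v))=W_\theta(h)+\sum_{j=1}^m\theta^{(2c+1)(j-1)+1}\Delta(u_j,v_j),
\]
where
\[
\Delta(\alpha,\beta):=(S-1-\theta^c)\,\alpha+\theta^c(1-S)\,\beta+(\theta^{c-1}-\theta^c)(\beta-\alpha)^+ .
\]
From \eqref{root} we obtain
\begin{equation}\label{delta}
\Delta(0,0)=\Delta(1,1)=0,\quad \Delta(1,0)=\theta^c(S-1)>0,\quad \Delta(0,1)=\theta^{c-1}(1-\theta S)>0 .
\end{equation}

Let $E$ be the set of the $2m$ variables $u_j,v_j$. Let $\HH$ consist of the unions of $m/2$ of the pairs $\{u_j,v_j\}$. This is a sparse family of $m$-element sets.

The digraph is a tree with one edge for each rank. For each variable it contains a path from a common root to a leaf, and these paths meet only in the root. The edges of a path are the ranks at which its variable occurs in $y(u,v)$. An edge points away from the root if the sign of the occurrence is positive, and towards the root otherwise. We identify the leaves with $E$.

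For $H\in\HH$, let $B^0$ be the base-polyhedron which prescribes $-m$ at the root, $0$ at the inner nodes of the paths, and membership in $B(\rho_H)$ on the leaves. The integral vectors $y$ with $\psi_y\in B^0$ are exactly the vectors $y(u,v)$ for which $(u,v)$ is the incidence vector of a base of $\rho_H$. Hence the integral elements of $Q(h-1,h+1;\psi_h+B^0)$ are the corresponding vectors $h+y(u,v)$.

The only base with $u=v$ is $H$. By \eqref{delta}, it gives the unique minimizer of $W_\theta$. An oracle call can be answered from one value of $\rho_H$, so Lemma~\ref{hidden} shows that at least
\[
\frac12\binom{m}{m/2}-1=2^{\Omega(n)}
\]
calls are needed. For other values of $n$, add fewer than $2(2c+1)$ edges with $f=g=0$. They occupy the last ranks and do not affect $W_\theta$.
\end{proof}

Two questions remain open. Part (B) gives hard discount factors arbitrarily close to $1/2$, but its proof needs the exact cancellation in \eqref{root}, and we do not know whether every $\theta\in(1/2,1)$ is hard. Also, the algorithm of Section~\ref{algorithm} depends on $\log U$, and we do not know whether all schedules of bounded width admit a strongly polynomial algorithm, as the dec-min schedule does.

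\end{document}
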